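# TEMPERING SMOOTHS BAYESIAN HISTOGRAMS WITH RANDOM KNOTS

Claude

*Autonomous unpublished manuscript*

We study the estimation of a positive density on $[0,1]$, of Hölder smoothness $\alpha\in(1,2]$, under a fixed prior on histograms. The prior has a Poisson or negative binomial number of uniform knots and Dirichlet bin probabilities. All rates hold up to logarithmic factors. The ordinary Bayes' estimator converges no faster than $n^{-1/3}$ at any non-uniform density. We show that this barrier disappears when the likelihood is raised to a suitable vanishing power, which then acts as a bandwidth. On interior sets where the derivative stays away from zero, the tempered posterior mean attains the rate $n^{-\alpha/(2\alpha+1)}$. For the Hellinger loss we prove matching upper and lower bounds. Among powers in $[n^{\kappa-1},1]$, for any fixed small $\kappa>0$, the best rate is $n^{-3/8}$ at twice continuously differentiable densities with nondegenerate critical points, and $n^{-3\alpha/(8\alpha+1)}$ in the worst case. A power selected locally by sample splitting attains the minimax Hellinger rate adaptively, without boundary conditions.

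*AMS subject classifications.* Primary 62G07, 62G20; secondary 60K05.

*Key words and phrases.* Bayesian histogram, density estimation, fractional posterior, rate of convergence, renewal process.

**1. Introduction.** Let $X_1,\dots,X_n$ be independent observations with law $P_0$ and density $f_0$ on $[0,1]$. Scricciolo (2003) estimated $f_0$ by the posterior expectation of a random histogram and obtained, up to a logarithm, the rate $n^{-1/3}$ in the Hellinger distance $d_H$. To go faster she replaced histograms by polygons. These give $n^{-3/8}$ for twice differentiable densities, and $n^{-2/5}$ under boundary conditions (Scricciolo, 2007). We show that, when the knots are random, the posterior average can do the smoothing itself. It suffices to temper the likelihood.

The prior $\pi$ does not depend on $n$. It is defined as follows:

- (a) an intensity $\lambda>0$ is either fixed or drawn from a gamma distribution;
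- (b) given $\lambda$, the set $T$ of knots is a Poisson process of rate $\lambda$ on $(0,1)$, which cuts $[0,1]$ into bins $I_1,\dots,I_K$;
- (c) given $T$, the bin probabilities $(w_1,\dots,w_K)$ are $\mathrm{Dir}(a|I_1|,\dots,a|I_K|)$ for a fixed $a>0$, and $f=\sum_j w_j\mathbb I_{I_j}/|I_j|$.

An exponential $\lambda$ makes $K$ geometric. This is the prior of Scricciolo (2003), with independent uniform knots in place of equally spaced ones.

For $0<\beta\le1$, the tempered posterior is $\pi_\beta(df)\propto\prod_i f(X_i)^\beta\,\pi(df)$, with expectation $E_\beta$. Write $m=\beta n$, let $P_n$ be the empirical measure, and let $I_x$ be the bin containing $x$. By conjugacy, the tempered Bayes' estimator is

$$
\hat f_\beta(x)=E_\beta f(x)=\frac{a+m\,E_\beta[P_n(I_x)/|I_x|]}{a+m}. \tag{1}
$$

We prove that, away from the endpoints, $\hat f_\beta(x)$ obeys the error bound of a second-order kernel estimator with bandwidth

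$$
h_m(x)=\min\big\{(m f_0'(x)^2)^{-1/3},\ m^{-1/(2\alpha+1)}\big\}.
$$

The widths of the bins are set by $m$, while their heights are estimated from all $n$ observations. Sampling noise changes the log-weight of a bin by only about $\sqrt\beta$. For small $\beta$, the knots therefore behave locally like a stationary renewal process, and the first-order bias of the histograms cancels in the average.

The restriction to smoothness at most one is commonly regarded as inherent in priors on step functions; see Scricciolo (2014, Example 1), Ročková (2019) and Ročková and Saha (2019). Known remedies change the prior, through polygons, soft splits (Linero and Yang, 2018) or ensembles of shifted trees (Randrianarisoa, 2022). Step function priors with random knots appear in Barry and Hartigan (1992), whose product form we use, and in Andreev and Arjas (1996) and Coram and Lalley (2006).

Cancellation of bias over a stationary partition is the idea behind the averaged shifted histogram of Scott (1985). It also underlies the analyses of purely random forests by Arlot and Genuer (2014) and Mourtada, Gaïffas and Scornet (2020). In those works the partition is independent of the data. Here it is drawn from a posterior far from the prior, and its local stationarity has to be proved. Banerjee, Durot and Sen (2019) obtain a related gain by averaging isotonic estimators over subsamples.

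General contraction bounds for tempered posteriors (Zhang, 2006; Bhattacharya, Pati and Yang, 2019; L'Huillier, Travis, Castillo and Ray, 2023) deteriorate as $\beta\to0$. Tempering is known to help under misspecification (Grünwald and van Ommen, 2017), and in conjugate Gaussian models it acts on the mean as a rescaling of the prior. Vanishing data-driven powers in parametric models are studied by Ray, Avella Medina and Rush (2026). We know of no earlier result in which tempering overcomes the approximation order of a histogram prior.

Section 2 contains the rates, and Section 3 discusses their scope. Three propositions on the posterior partition are proved in the Appendix.

**2. Convergence rate of the tempered Bayes' estimator.** Fix $\alpha\in(1,2]$ and $M>1$. Let $\mathcal C_\alpha$ be the class of densities on $[0,1]$ such that

$$
f\ge1/M,\qquad |f'|\le M,\qquad |f'(x)-f'(y)|\le M|x-y|^{\alpha-1}.
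$$

Its minimax Hellinger rate is $n^{-\alpha/(2\alpha+1)}$.

Fix $\kappa\in(0,1/2]$. Throughout, $f_0\in\mathcal C_\alpha$, $n^\kappa\le m\le n$ and $L=\log n$. Constants depend only on the prior, $\alpha$, $M$ and $\kappa$, and also on $f_0$ in statements about one fixed density. The sample size is large in the same sense. We write $A\preceq B$ if $A\lesssim L^pB$ for an absolute constant $p$, and we put $\bar f_I=P_0(I)/|I|$.

Let $R=\prod_i(f/f_0)(X_i)$. Let $\Omega_n$ be the event that $\int R\,d\pi\le n^3$, that the observations are at least $n^{-5}$ apart, and that

$$
|P_n(I)-P_0(I)|\le C\big\{\sqrt{|I|L/n}+L/n\big\}\quad\text{for all intervals }I. \tag{2}
$$

For large $C$, its probability is $1-O(n^{-3})$. This follows from Markov's inequality, a union bound over pairs, and Bernstein's inequality for intervals with endpoints $i/n$.

To any $\sigma\in[\sigma_*,M]$, where $\sigma_*=m^{-(\alpha-1)/(2\alpha+1)}$, we attach the length $h=(m\sigma^2)^{-1/3}$. Then

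$$
m^{-1/3}\lesssim h\le m^{-1/(2\alpha+1)},\qquad h^{\alpha-1}\le\sigma,\qquad \sigma h=(mh)^{-1/2}. \tag{3}
$$

The choice $\sigma=|f_0'(x)|\vee\sigma_*$ gives $h=h_m(x)$. The next three propositions hold on $\Omega_n$, simultaneously for all the values of $\beta$, $\sigma$, $x$ and $x_0$ that they allow.

PROPOSITION 1. *Let $|f_0'(x)|\le2\sigma$. With $\pi_\beta$-probability at least $1-2n^{-5}$,*

$$
|\bar f_{I_x}-f_0(x)|\lesssim\sqrt L\,\sigma h,
$$

*and, if $|f_0'|\ge\sigma/2$ within distance $Lh$ of $x$, also $|I_x|\le Lh$.*

PROPOSITION 2. *Let $|f_0'(x)|\le2\sigma$ and $\beta\le L^{-3}$. Then*

$$
\pi_\beta(|I_x|\le h/L)\lesssim\sqrt L\,h,\qquad
|\hat f_\beta(x)-E_\beta\bar f_{I_x}|\lesssim\frac L{\sqrt{nh}}+\frac1m.
$$

PROPOSITION 3. *Let $\sigma=|f_0'(x_0)|\ge\sigma_*$ and $\ell=L^9h$. Suppose that $x\in[2\ell,1-2\ell]$ and*

$$
\eta:=\frac{(|x-x_0|+\ell)^{\alpha-1}}\sigma+\sqrt\beta\le L^{-13}.
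$$

*Then the $\pi_\beta$-law of $I_x-x$ is within total variation distance $O(L^{13}\eta)$ of the law of a random interval $I^*$. The law of $I^*$ may depend on $x_0$, $\beta$ and the data, but not on $x$. The length of $I^*$ is at most $Lh$ and, given its length, the origin is uniformly placed in it.*

These propositions give a bound that holds at every point.

THEOREM 1. *On $\Omega_n$, for all $x\in[0,1]$ and all $\beta\in[n^{\kappa-1},L^{-3}]$, with $h=h_m(x)$,*

$$
|\hat f_\beta(x)-f_0(x)|\lesssim L^{23}\left[h^\alpha+\frac1{\sqrt{nh}}+\frac{\mathbb I\{x\wedge(1-x)<2L^9h\}}{\sqrt{mh}}\right]. \tag{4}
$$

*In particular, for $\beta=n^{-2(\alpha-1)/(2\alpha+1)}$ and any $\delta>0$,*

$$
\sup\big\{|\hat f_\beta(x)-f_0(x)|:\ \delta\le x\le1-\delta,\ |f_0'(x)|\ge\delta\big\}\le C_\delta L^{23}n^{-\alpha/(2\alpha+1)}.
$$

PROOF. Take $\sigma=|f_0'(x)|\vee\sigma_*$. Since $1/m\lesssim h^\alpha$, Proposition 2 reduces the problem to bounding $B=|E_\beta\bar f_{I_x}-f_0(x)|$. Proposition 1 gives $B\lesssim\sqrt L\,\sigma h$. By (3), this suffices when the indicator in (4) equals one. It also suffices when $\sigma=\sigma_*$, because then $\sigma h=h^\alpha$.

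In the remaining case, define $\eta$ as in Proposition 3 with $x_0=x$. By (3),

$$
\sigma h\eta\le L^9h^\alpha+(nh)^{-1/2}.
$$

If $\eta>L^{-13}$, the bound $B\lesssim\sqrt L\,\sigma h$ again suffices.

If $\eta\le L^{-13}$, then $|f_0'|\ge\sigma/2$ within distance $Lh$ of $x$. Hence $|I_x|\le Lh$ outside a set of probability $2n^{-5}$. For such a bin, with midpoint $c_x$,

$$
\bar f_{I_x}-f_0(x)=f_0'(x)(c_x-x)+O(L^2h^\alpha).
$$

The midpoint of $I^*$ has mean zero. Proposition 3 therefore yields $B\lesssim L^{14}\sigma h\eta+L^2h^\alpha$, which proves (4). The last assertion follows because $h\asymp n^{-1/(2\alpha+1)}$ on the stated set. $\square$

For $\alpha=2$, the power $n^{-2/5}$ thus gives the kernel rate $n^{-2/5}$ on such sets. We show next that the stochastic term in (4) cannot be removed, and that the ordinary Bayes' estimator does saturate.

THEOREM 2. *Fix a non-uniform $f_0\in\mathcal C_\alpha$. With probability $1-O(n^{-3})$,*

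$$
d_H^2(\hat f_\beta,f_0)\gtrsim L^{-31}\,\frac{m^{1/3}}n
$$

*holds for $\beta=1$ and, if $\alpha=2$, simultaneously for all $\beta\in[n^{-1/3},1]$.*

PROOF. Choose a closed dyadic interval $Q\subset(0,1)$ and $c>0$ such that $c\le|f_0'|\le2c$ on a neighborhood of $Q$. Cut $Q$ into dyadic intervals $J$ of length $H\asymp L^{31}m^{-1/3}$. Let $\hat P$ be the measure with density $\hat f_\beta$. We claim that, on $\Omega_n$,

$$
|\hat P(J)-P_n(J)|\lesssim\sqrt{H/(nL)}. \tag{5}
$$

Let $J=[x_0,x_0+H]$ and $\sigma=|f_0'(x_0)|$. Then $h\asymp m^{-1/3}$ and $1/m\lesssim h^2\sqrt\beta\asymp\sqrt{h/n}$. Let $x$ be an endpoint of $J$, and write $I_x=(s,t)$. By (1), (2) and Proposition 1,

$$
\hat P[0,x]-P_n[0,x]=E_\beta\big[G_x;\ |I_x|\le Lh\big]+O\big(L\sqrt{h/n}\big),
$$

where $G_x=(x-s)\bar f_{I_x}-P_0(s,x)$. On the indicated event, $|G_x|\lesssim L^2h^2$.

If $\sqrt\beta\ge L^{-13}/2$, this is $O(L^{15}\sqrt{h/n})$, and (5) follows. Otherwise $\alpha=2$. Since $H=o(\sqrt\beta)$, we have $\eta\le2\sqrt\beta\le L^{-13}$ at both endpoints, and

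$$
G_x=\tfrac12f_0'(x_0)(x-s)(t-x)+O(L^2h^2H).
$$

Proposition 3 applies at the two endpoints with the same $I^*$. The two expectations thus differ by $O(L^{15}h^2\sqrt\beta)$, and (5) follows again.

Next, with probability $1-O(n^{-3})$, for all dyadic $H\in[n^{-1/2},n^{-1/10}]$,

$$
\sum_{J\subset Q}\{P_n(J)-P_0(J)\}^2\gtrsim1/n. \tag{6}
$$

Indeed, with a Poisson$(n)$ sample size the counts are independent. Each differs from its mean by at least a constant times $\sqrt{nH}$ with probability at least $1/2$. By Hoeffding's inequality, a quarter of them do so, except with probability $e^{-c'/H}$. Conditioning the sample size to equal $n$ multiplies this probability by $O(\sqrt n)$.

By (5), inequality (6) also holds with $\hat P$ in place of $P_n$, and $\hat P(J)\lesssim H$. Grouping decreases the Hellinger distance, so $d_H^2(\hat f_\beta,f_0)\gtrsim1/(nH)$. $\square$

We can now determine the global error as a function of the power.

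THEOREM 3. *(i) Fix a positive, twice continuously differentiable $f_0$ such that $f_0''\ne0$ at every zero of $f_0'$ in $[0,1]$. With probability $1-O(n^{-3})$, simultaneously for all $\beta\in[n^{\kappa-1},1]$,*

$$
d_H^2(\hat f_\beta,f_0)\succeq\frac1m+\frac{m^{1/3}}n,
$$

*and the reverse inequality holds whenever $\beta\le L^{-3}$.*

*(ii) For every nonrandom $\beta\in[n^{\kappa-1},1]$,*

$$
\sup_{f_0\in\mathcal C_\alpha}E_0\,d_H^2(\hat f_\beta,f_0)\succeq m^{-2\alpha/(2\alpha+1)}+\frac{m^{1/3}}n,
$$

*and the reverse inequality holds whenever $\beta\le L^{-3}$.*

PROOF. For $\beta\le L^{-3}$, Proposition 2 shows that $\hat f_\beta$ is bounded on $\Omega_n$. There $d_H(\hat f_\beta,f_0)\asymp\|\hat f_\beta-f_0\|_2$. The complement of $\Omega_n$ contributes $O(n^{-3})$ to the risk.

*Upper bounds.* Square (4) and integrate. We have $\int(nh_m)^{-1}\lesssim m^{1/3}/n$ and $\int h_m^{2\alpha}\le m^{-2\alpha/(2\alpha+1)}$. The squared boundary term has integral at most

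$$
\frac2m\int_0^1\min\{Cm^{1/3},2L^9/x\}\,dx\preceq\frac1m.
$$

This proves the upper bound in (ii). In case (i), take $\alpha=2$. The set $\{|f_0'|\le t\}$ has measure $O(t)$, so

$$
\int h_m^4=m^{-4/3}\int(|f_0'|\vee m^{-1/5})^{-8/3}\lesssim\frac1m.
$$

*Lower bound in (i).* Theorem 2 covers $m\ge n^{3/4}$, so let $m\le n^{3/4}$. Let $x_*$ maximize $f_0$. Put $j=1$ if $f_0'(x_*)\ne0$, and $j=2$ otherwise. Set $h=h_m(x_*)$ and $\varepsilon=h/L$, so that $h^{2j+1}\asymp1/m$. Near $x_*$ we have $f_0(x_*)-f_0(x)\asymp|x-x_*|^j$.

Let $|x-x_*|\le\delta\varepsilon$, for a small constant $\delta$. Every interval $I\ni x$ longer than $\varepsilon$ satisfies $\bar f_I\le f_0(x_*)-c\varepsilon^j$. By Proposition 2, $I_x$ is such an interval with probability at least $1/2$. Hence

$$
f_0(x)-E_\beta\bar f_{I_x}\ge\tfrac12c\varepsilon^j-C(\delta\varepsilon)^j\gtrsim\varepsilon^j.
$$

The error $L(nh)^{-1/2}+1/m$ in Proposition 2 is smaller than $\varepsilon^j$ by a power of $n$. Integration over these $x$ gives $\|\hat f_\beta-f_0\|_2^2\gtrsim\varepsilon^{2j+1}\succeq1/m$.

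*Lower bound in (ii).* If $m\ge n^{3(2\alpha+1)/(8\alpha+1)}$, the second term dominates, and we apply Theorem 2 to a non-uniform linear density. Otherwise $\beta$ is at most a negative power of $n$. Let $\sigma=\sigma_*$, take an integer $\nu\asymp L^2/h$, and put

$$
f_0(x)=1+A\cos(2\pi\nu x),\qquad A=c\nu^{-\alpha}.
$$

For small $c$, we have $f_0\in\mathcal C_\alpha$ and $|f_0'|\le\sigma$. Every interval longer than $h/L$ has $|\bar f_I-1|\lesssim A/L$. Proposition 2 now gives $\|\hat f_\beta-1\|_\infty=o(A)$ on $\Omega_n$. The squared loss is therefore at least of order $A^2\succeq m^{-2\alpha/(2\alpha+1)}$. $\square$

REMARK 1. Up to logarithms, the best power in (i) is $n^{-1/4}$. It gives the Hellinger rate $n^{-3/8}$, which Scricciolo (2003) obtained with polygons. The best rate in (ii) is $n^{-3\alpha/(8\alpha+1)}$, which lies strictly between $n^{-1/3}$ and the minimax rate.

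REMARK 2. The gain comes entirely from averaging. Let $f_0$ be non-uniform and $\beta\le L^{-3}$. By Proposition 2, with $\pi_\beta$-probability tending to one, half of the interval $Q$ above is covered by bins longer than $cm^{-1/3}/L$. Such a histogram is at distance at least of order $m^{-1/3}/L$ from $f_0$. In case (i) with $\beta=n^{-1/4}$, the draws are thus at distance $\succeq n^{-1/4}$, while their mean is at distance $\preceq n^{-3/8}$. The rate of the estimator could not have been deduced from that of the posterior.

A single power misses the minimax rate because flat regions and the endpoints need less tempering than the rest. This suggests choosing the power locally. Suppose that a second sample of size $n$, with empirical measure $P_n'$, has been set aside.

A *profile* $b$ is a partition of $[0,1]$ into $N(b)$ dyadic intervals of length at least $1/n$, together with a power of the form $2^{-i}\in[n^{-1/2},L^{-3}]$ on each interval. Put $\hat f_b(x)=\hat f_{b(x)}(x)$. Let $\hat b$ minimize

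$$
\int\hat f_b^2-2\int\hat f_b\,dP_n'+\frac{N(b)L^2}n,
$$

and let $\tilde f_n=\hat f_{\hat b}/\int\hat f_{\hat b}$. This rule uses neither $\alpha$ nor $M$.

THEOREM 4. *For every $\alpha\in(1,2]$ and $M>1$,*

$$
\sup_{f_0\in\mathcal C_\alpha}E_0\,d_H^2(\tilde f_n,f_0)\preceq n^{-2\alpha/(2\alpha+1)}.
$$

*If the search is restricted to $N(b)=1$ and $f_0$ is as in Theorem 3(i), then, with probability $1-O(n^{-3})$, we have $n^{-1/4}\preceq\hat b\preceq n^{-1/4}$ and $d_H(\tilde f_n,f_0)\preceq n^{-3/8}$.*

PROOF. Condition on a first sample in $\Omega_n$. The $\hat f_b$ are then uniformly bounded, and at most $n^{2N}$ profiles have $N$ pieces. By Bernstein's inequality, with probability $1-O(n^{-3})$, all profiles satisfy

$$
\Big|\int(\hat f_b-f_0)\,d(P_n'-P_0)\Big|\le\tfrac14\|\hat f_b-f_0\|_2^2+\frac{CN(b)L}n.
$$

Since $|\int\hat f_b-1|\le\|\hat f_b-f_0\|_2$, the definition of $\hat b$ gives

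$$
d_H^2(\tilde f_n,f_0)\lesssim\min_b\big\{\|\hat f_b-f_0\|_2^2+N(b)L^2/n\big\}. \tag{7}
$$

The second assertion follows from (7) and the two bounds in Theorem 3(i).

For the first assertion, cut $[0,1]$ into equal dyadic intervals of length of order $n^{-1/(2\alpha+1)}$. Halve the two outermost intervals repeatedly, until their length is of order $n^{-1/3}$. There are $N\lesssim n^{1/(2\alpha+1)}$ pieces. By (7), it suffices to find for each piece $J$ a power such that $\int_J(\hat f_\beta-f_0)^2\preceq1/n$.

By (3), each term in the bracket of (4) is at most $(mh)^{-1/2}\lesssim m^{-1/3}$. The largest power therefore serves for the two outermost pieces.

Any other piece $J$ is at distance at least $|J|$ from $\{0,1\}$. On $J$, the derivative $f_0'$ varies by $O(\sigma_*)$, so $h_m$ is constant up to a bounded factor. Doubling $m$ changes $h_m$ by a bounded factor, and at the smallest power $h_m\gtrsim n^{-1/6}\gg|J|$. Choose the smallest power for which $\max_Jh_m\le|J|/(3L^9)$, if there is one. Then $h_m\asymp|J|/L^9$ on $J$, the boundary term vanishes, and the right side of (4) is $\preceq(n|J|)^{-1/2}$. If there is none, choose the largest power. Then $h_m\succeq|J|$ and $m\succeq n$, which gives the same bound. $\square$

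**3. Closing remarks.** For this prior, a smooth density can be estimated at nearly the minimax rate from averages of posterior histograms alone. Tempering makes each draw worse and, over a range of powers, makes their mean better. A power chosen for prediction and a power chosen for posterior concentration can thus differ by a power of $n$.

The logarithmic exponents have not been optimized. The proofs require a density bounded away from zero, and they give no further gain beyond smoothness two. They also use the freedom of each knot to move, so they do not cover bins of equal length. Whether tempered posteriors over trees or Voronoi partitions become locally stationary in higher dimensions is left open.

## APPENDIX

We work on $\Omega_n$. For an interval $I$, put $u=|I|$, $y=mP_n(I)$, $\mu=mP_0(I)$ and

$$
g(I)=\frac{\Gamma(au+y)\,e^\mu}{\Gamma(au)\,\mu^y},\qquad
V(I)=m\int_I\log\frac{f_0}{\bar f_I}\,dP_n,\qquad
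W(I)=\lambda g(I)e^{-V(I)}.
$$

Thus $W(I)/\lambda$ equals $\Gamma(au+y)/\{\Gamma(au)u^y\}$ times the exponential of an additive function of $I$. Integrating out the Dirichlet weights gives

$$
E_\pi[R^\beta\mid T]=\frac{\Gamma(a)m^me^{-m}}{\Gamma(a+m)}\prod_{j=1}^Kg(I_j)e^{-V(I_j)}. \tag{8}
$$

Given $\lambda$, the posterior density of the ordered knots is therefore proportional to $\prod_jW(I_j)$, with respect to the sum over $K$ of the Lebesgue measures. We write $E^\lambda$ for posterior expectation given $\lambda$.

Integration by parts bounds $|\int_I\psi\,d(P_n-P_0)|$ by the right side of (2) times the sum of $\sup_I|\psi|$ and the variation of $\psi$ on $I$. Consequently, if $|f_0'|\lesssim\sigma$ on $I$ and $v\ge|I|\vee(L/n)$, then

$$
V(I)=m\int_If_0\log\frac{f_0}{\bar f_I}+O\big(\sqrt{\beta L}\,(v/h)^{3/2}\big). \tag{9}
$$

The first term lies between $0$ and $C(v/h)^3$. Note also that, by (3), a bound $|f_0'(x)|\lesssim\sigma$ extends to all points within distance $O(h)$ of $x$.

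LEMMA 1. *Let $\beta\le L^{-3}$. If $u\ge1/m$, then*

$$
g(I)=a\sqrt{\frac{2\pi u}{m\bar f_I}}\;m^{au}\exp\Big\{O\Big(u\log\frac eu+\frac1{mu}+\sqrt{\beta L}\Big)\Big\}.
$$

*If $u\le1/m$, then $g(I)\lesssim1$. If $u<n^{-5}$ and $I$ contains an observation, then $g(I)\lesssim n\sqrt u$.*

PROOF. For $u\ge1/m$, (2) gives $|y/\mu-1|\lesssim\sqrt{L/(nu)}\le\sqrt{\beta L}$. Hence $0\le y\log(y/\mu)-y+\mu\lesssim\beta L$. The first claim follows from Stirling's formula and $1/\Gamma(au)=au\,e^{O(u)}$.

For $u\le1/m$, we have $y\lesssim\mu+\beta L\lesssim1$, so $g(I)\lesssim\mu^{-y}au/(au+y)$. If $u\ge n^{-5}$, then $y\log(1/\mu)\lesssim1+\beta L^2\lesssim1$. If $u<n^{-5}$, then $y\in\{0,\beta\}$, and in the second case $g(I)\lesssim u^{1-\beta}/\beta\le n\sqrt u$. $\square$

LEMMA 2. *There is a constant $C_1$ such that $\pi_\beta(\lambda<n^{-C_1}\mid T,f)\le n^{-5}$. If $\beta\le L^{-3}$, then, for every $x$, $\hat f_\beta(x)$ is finite and $E_\beta[1+f(x);\ \lambda>\sqrt m]\le n^{-5}$.*

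PROOF. If $\lambda$ is random, its conditional law is gamma, with a fixed rate and a shape no smaller than the prior shape. This proves the first claim.

Let $k=\lceil m^{1/3}\rceil$. With prior probability at least $e^{-CkL}$, there are $k$ bins and the $j$th knot is within $1/(4k)$ of $j/k$ for every $j$. By (8), (9) and Lemma 1, $\int R^\beta d\pi\ge e^{-C'kL}$.

The weight of $I_x$ is at most one and has prior mean $|I_x|$ given $T$. Also $\pi(|I_x|\le u)\lesssim u$. Hence $E_\pi f(x)^{3/2}\le E_\pi|I_x|^{-1/2}\lesssim1$. For any event $S$, Hölder's inequality gives

$$
\int_S(1+f(x))R^\beta\,d\pi\lesssim n^{3\beta}\,\pi(S)^{1/3-\beta}.
$$

This proves finiteness. Since $\pi(\lambda>\sqrt m)\lesssim e^{-c\sqrt m}$, it also proves the last claim. $\square$

PROOF OF PROPOSITION 1. Let $D$ be a large constant. Call $I$ *balanced* if every subinterval of length $v\ge m^{-1/2}$ contains a point at which $|f_0-\bar f_I|\le D\sqrt{L/(mv)}$. We first show that, for $\lambda\ge n^{-C_1}$ and every $x$,

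$$
E^\lambda[\Phi;\ I_x\text{ is not balanced}]\le n^{-5}E^\lambda\Phi, \tag{10}
$$

where $\Phi\ge0$ is any function of the family of bins shorter than $1/n$.

Suppose that a subinterval of length $v$ violates the condition. By continuity, $f_0-\bar f_I$ has constant sign on it. Insert one knot in its second fifth and one in its fourth fifth. This splits $I$ into $J_1,J_2,J_3$, each of length at least $v/5$. Let $p_i=P_n(J_i)/|J_i|$ and $p=P_n(I)/|I|$. By (2), these numbers are of order one, and $|p_2-p|\ge(D-C)\sqrt{L/(mv)}$. Stirling's formula gives

$$
\log\frac{W(J_1)W(J_2)W(J_3)}{W(I)}
\ge m\sum_{i=1}^3|J_i|\Big(p_i\log\frac{p_i}p-p_i+p\Big)-CL
\ge\{c(D-C)^2-C\}L.
$$

For large $D$, the integral of this ratio over all splittings into three pieces longer than $1/n$ is thus at least $3n^5$. Such a splitting leaves $\Phi$ unchanged. Any partition arises in at most three ways from splitting the bin that contains $x$ into three. Integrating over partitions proves (10).

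A balanced $I$ satisfies

$$
|\bar f_I-f_0(z)|\lesssim\sqrt L\,\sigma h\quad\text{whenever }z\in I\text{ and }|f_0'(z)|\lesssim\sigma. \tag{11}
$$

This is clear if $|I|\le h$. Otherwise, apply the definition to a subinterval of length $h$ containing $z$, and use (3).

Finally, suppose that $|f_0'|\ge\sigma/2$ on a subinterval of $I$ of length $Lh$. The values of $f_0$ on its first and last thirds differ by at least $L\sigma h/6$. If $I$ were balanced, each of these thirds would contain a value within $O(\sigma h)$ of $\bar f_I$, which is impossible. The proposition now follows from (10) with $\Phi=1$ and Lemma 2. $\square$

PROOF OF PROPOSITION 2. Let $n^{-C_1}\le\lambda\le\sqrt m$, $\varepsilon=h/L$ and $e(I)=|P_n(I)-P_0(I)|/|I|$. For $\varphi\in\{1,e\}$, let $S_\varphi$ be the sum of $\varphi(I)$ over the bins contained in $[x-\varepsilon,x+\varepsilon]$. We shall prove that

$$
E^\lambda S_1\lesssim\sqrt L\,h,\qquad E^\lambda S_e\lesssim L/\sqrt{nh}. \tag{12}
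$$

If $|I_x|\le\varepsilon$, then $I_x$ is counted in these sums. If not, then $e(I_x)\lesssim L/\sqrt{nh}$ by (2). So (12) and conjugacy give both assertions conditionally on $\lambda$, and Lemma 2 removes the conditioning.

By symmetry, assume $x\le1/2$. Let $s$ be the first point of $T\cup\{0\}$ in $[x-\varepsilon,x+\varepsilon]$; if there is none, then $S_\varphi=0$. Let $z$ be the first point of $T\cup\{1\}$ beyond $x+2\varepsilon$. Condition on $s$ and on all knots outside $(s,x+2\varepsilon]$. The normalizing constant of the conditional law is at least $W(s,z)$, the weight of having no further knot. The remaining knots $t_1<\dots<t_j$ therefore have density at most

$$
W(s,t_1)\cdots W(t_{j-1},t_j)\,\frac{W(t_j,z)}{W(s,z)}. \tag{13}
$$

*The last factor.* Let $G$ be the event that the bin containing $x+2\varepsilon$ is balanced. Write $I=(t_j,z)$, $J=(s,t_j)$ and $I'=(s,z)$. On $G$, (11) gives $|f_0-\bar f_I|\lesssim\Delta:=\sqrt L\,\sigma h$ on $J$. Note that $m\varepsilon\Delta^2=1$.

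We have $V(I')-V(I)=m\int_{I'}\psi\,dP_n$, where $\psi=\log(f_0/\bar f_{I'})$ on $J$ and $\psi=\log(\bar f_I/\bar f_{I'})$ on $I$. Bounding relative entropy by the $\chi^2$-divergence gives $\int_{I'}\psi\,dP_0\lesssim\varepsilon\Delta^2$. On $J$, the size and the variation of $\psi$ are $O(\Delta)$. On $I$, it is a constant of size $O(\Delta\varepsilon/|I'|)$, and $|I'|\ge\varepsilon$. Hence $|\int_{I'}\psi\,d(P_n-P_0)|\lesssim\Delta\sqrt{\varepsilon L/n}$.

It follows that $V(I')-V(I)\lesssim1$. By Lemma 1, on $G$,

$$
\frac{W(t_j,z)}{W(s,z)}\lesssim1+\sqrt{m/\varepsilon}\;\mathbb I\{t_j>x+2\varepsilon-1/m\}. \tag{14}
$$

*The other factors.* For intervals $I\subset[s,x+2\varepsilon]$, (9) gives $|V(I)|\lesssim1$. By Lemma 1 and (2), $W(I)\varphi(I)\le\omega_\varphi(|I|)$, where the following functions are supported on $(0,3\varepsilon]$:

$$
\omega_1(u)=\begin{cases}C\sqrt m,&u\le1/m,\\ C\sqrt u,&u>1/m,\end{cases}
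\qquad
\omega_e(u)=\begin{cases}C\sqrt{m/u},&u<n^{-5},\\ C\omega_1(u)\big\{\sqrt{L/(nu)}+L/(nu)\big\},&u\ge n^{-5}.\end{cases}
$$

Their integrals satisfy $\|\omega_1\|_1\lesssim m^{-1/2}+\varepsilon^{3/2}=o(1)$ and, since $\beta\le L^{-3}$, $\|\omega_e\|_1\lesssim\sqrt{L/n}$.

The function $\sum_{j\ge1}j\,\omega_\varphi*\omega_1^{*(j-1)}$ thus has integral $O(\|\omega_\varphi\|_1)$. On $[\varepsilon/2,3\varepsilon]$ it is at most

$$
C(\varepsilon^{-1}+\|\omega_1\|_\infty)\|\omega_\varphi\|_1\lesssim\sqrt m\,\|\omega_\varphi\|_1.
$$

The indicator in (14) confines $t_j-s$ to a subinterval of $[\varepsilon/2,3\varepsilon]$ of length $1/m$. Integrating (13), we obtain

$$
E^\lambda[S_\varphi;G]\lesssim\varepsilon^{-1/2}\|\omega_\varphi\|_1.
$$

By (3), these are the bounds in (12).

*The complement of $G$.* Bins of length at least $1/n$ contribute $O(nL)$ to $S_\varphi$, so their expected contribution on $G^c$ is $O(n^{-3})$ by (10). Let $\Phi$ be the contribution of the shorter bins. Applying (10) to truncations of $\Phi$ gives $E^\lambda\Phi\le2E^\lambda[\Phi;G]$. This completes the proof of (12). $\square$

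The proof of Proposition 3 needs a renewal theorem with explicit dependence on the spacing law.

LEMMA 3. *Let $q\le B/U$ be a log-concave density on $[0,U]$ with mean $\bar u$, and let $r=\sum_{j\ge1}q^{*j}$. There are absolute constants $c,C>0$ such that*

$$
|\bar u\,r(t)-1|\le CB\exp\{-ct/(B^2U)\},\qquad t\ge2U.
$$

PROOF. Convolution preserves log-concavity. Moreover, a log-concave density with mean zero and variance one is at least $c_0$ on $[-c_0,c_0]$, for an absolute $c_0\in(0,1)$; see Lovász and Vempala (2007, Theorem 5.14).

The variance $\tau^2$ of $q$ satisfies $U^2/(12B^2)\le\tau^2\le U\bar u$. Let $t\ge t_0:=12B^2U/c_0^2$ and $j_0=t/\bar u$. The number $d=c_0\tau\sqrt{j_0}/\bar u$ lies in $[1,j_0]$. There are at least $d/2$ integers $j$ in $[j_0,j_0+d]$, and each has $q^{*j}(t)\ge c_0/(\tau\sqrt{2j_0})$. Hence $r(t)\ge c_1/\bar u$, with $c_1=c_0^2/3$.

Let $Y_t\in[0,U]$ be the time from $t$ to the next renewal. This is a Markov process with stationary density $q_\infty(y)=\bar u^{-1}\int_y^Uq$. From any initial state $y_0$, its density at time $t_1=t_0+2U$ is at least

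$$
\int_0^Ur(t_1-y_0-v)\,q(v+y)\,dv\ge c_1q_\infty(y).
$$

By Doeblin's argument, the law of $Y_t$ is within $(1-c_1)^{\lfloor t/t_1\rfloor}$ of $q_\infty$ in total variation.

Finally, $r(t)=E\,r(2U-Y_{t-2U})$, and the same expectation under $q_\infty$ equals $1/\bar u$. By Wald's identity, the expected number of renewals in $[0,2U]$ is at most $3U/\bar u$. Thus $r\le3B/\bar u$ on $[0,2U]$, and the claim follows. $\square$

PROOF OF PROPOSITION 3. The assumption on $\eta$ implies $\beta\le L^{-3}$. By Lemma 2, it suffices to argue given $\lambda\in[n^{-C_1},\sqrt m]$ and then to mix over $\lambda$. Put $\varepsilon=h/L$ and $U=Lh$. Note that $|x-x_0|+\ell\lesssim\eta$. On $[x-2\ell,x+2\ell]$,

$$
f_0'=f_0'(x_0)\{1+O(\eta)\},\qquad f_0=f_0(x_0)\{1+O(\eta)\}.
$$

Let $\mathcal E$ be the event that every bin meeting $[x-\ell,x+\ell]$ has length in $[\varepsilon,U]$. Apply (10) and (12) at the $O(L^{10})$ points of a grid of mesh $\varepsilon$. This shows that $\mathcal E^c$ has probability $O(L^{11}h)=O(L^2\eta)$.

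For a bin allowed by $\mathcal E$, a Taylor expansion in (9) gives

$$
V(I)=Au^3+O(L^3\eta),\qquad A=\frac{m\sigma^2}{24f_0(x_0)}\asymp h^{-3}.
$$

Together with Lemma 1, this yields

$$
W(I)=W_0(u)\,e^{O(L^3\eta)},\qquad W_0(u)=\lambda a\sqrt{\frac{2\pi u}{mf_0(x_0)}}\;e^{-Au^3}. \tag{15}
$$

Choose $\theta$ so that $q(u)=W_0(u)e^{\theta u}$ is a probability density on $[\varepsilon,U]$. This density is log-concave and does not depend on $x$. Since $\int_\varepsilon^UW_0\lesssim U^{3/2}=o(1)$, we have $\theta>0$. Since $W_0\ge n^{-C}$ on $[h,2h]$, we have $\theta\lesssim L/h$. Therefore $|(\log q)'|\lesssim L^2/h$, which forces $q\lesssim L^2/h$. So Lemma 3 applies with $B\lesssim L^3$.

Let $z_-$ and $z_+$ be the first and last knots in $[x-\ell,x+\ell]$. Condition on them, on the knots outside $(z_-,z_+)$, and on $\mathcal E$. The partition of $[z_-,z_+]$ then has density proportional to $\prod W(I)$ on the partitions with all lengths in $[\varepsilon,U]$. These have at most $2L^{10}$ bins, and $\prod e^{\theta|I|}$ is the same for all of them. By (15), the conditional law is within total variation distance $O(L^{13}\eta)$ of the law with density proportional to $\prod q(|I|)$.

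Under the latter law, the endpoints $s<x<t$ of $I_x$ have density

$$
\frac{r(s-z_-)\,q(t-s)\,r(z_+-t)}{r(z_+-z_-)}.
$$

All three arguments of $r$ are at least $\ell-2U\gtrsim L^2B^2U$. By Lemma 3, the density equals $\{1+O(1/n)\}\,q(t-s)/\bar u$. Let $I^*$ have endpoint density $q(t-s)/\bar u$ on $\{s<0<t\}$. This interval has all the stated properties. $\square$
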